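# Sharp Bounds Under Symmetric Measurement Error Can Need Exponentially Many Samples and Exponentially Long Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Finkelstein, Adams, Saria and Shpitser showed that linear programming gives sharp bounds on the average treatment effect for a mismeasured discrete outcome, under any combination of six assumptions. We ask whether these bounds can also be learned from a sample or written in closed form. Consider a two-arm trial with outcomes in $\{0,\dots,K\}$, in which treatment harms no one and errors are symmetric and at most $r\ge2$ points. Let $K\ge3r^2$, and let $\rho>1$ solve $\rho^r+\rho^{-r}=2\rho$. Near every full-support distribution with no observed effect, the sharp lower bound magnifies some differences between the arms by $\rho^{K/2}$. This rate is exact up to a factor $O(r^3)$. When all outcome probabilities are at least $1/(2K+2)$, detecting a sufficiently small positive bound $\delta$ takes $\rho^K/\delta^2$ samples in the worst case, up to polynomial factors. The same holds if errors are also unimodal. For every other combination of the six assumptions, the local magnification is at most $K^2$. Finally, for every sufficiently large fixed $r$, any formula for the bound built from linear operations, minima and maxima has size $2^{\Omega(K)}$.

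## 1 Introduction

Trial outcomes are often scores on a finite scale, recorded with error. An analyst who cannot specify the error distribution may still be willing to say that errors are small, or that they are symmetric. Finkelstein et al. [1] showed that a menu of such assumptions can be written as linear constraints. A linear program (LP) then gives sharp bounds on the average treatment effect (ATE) under any selection from the menu.

Their method takes the exact observed distribution as input and returns a number. Two improvements suggest themselves. One is to attain the sharp bound from a sample of reasonable size. The other is to replace the LP by a symbolic expression. For the latter, [1] notes that none is known and that deriving one automatically appears infeasible.

We show that neither improvement is possible in general. The obstruction comes from three assumptions on the menu: bounded errors, symmetric errors and a monotone treatment effect. For an outcome in $\{0,\dots,K\}$ and an error radius $r\ge2$, with $K\ge3r^2$, we prove the following.

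1. Near every full-support distribution with no observed effect, the worst-case ratio of the sharp lower bound to the distance between the arms is $\rho^{K/2}$, up to a factor $O(r^3)$. Here $\rho^r+\rho^{-r}=2\rho$. The associated testing problem has sample complexity $\rho^K$, up to polynomial factors (Proposition 2 and Corollary 2).
2. Adding unimodal errors does not change this. Every other selection from the menu has a local ratio of at most $K^2$ (Proposition 3).
3. Allowing a fraction $\epsilon<1/2$ of larger errors in the three-assumption model does not make the bound stable everywhere (Proposition 4).
4. For every sufficiently large fixed $r$, the bound has no formula of subexponential size, however minima and maxima are nested (Proposition 5).

For example, take a 0–100 scale and the radius $r=2$ used in [1]. There are data for which the sharp lower bound on the ATE is one full point, although the two arms differ by less than $1.3\times10^{-13}$ in total variation. That difference favors the *control* arm.

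## 2 The trial problem and its LP formulation

Let $S=\{0,\dots,K\}$ with $K\ge3$. A randomized binary treatment affects a true outcome $X\in S$, which affects a proxy $Y\in S$. The variables $X$ and $Y$ may be confounded. Write $X_a=X(a)$ and $Y_a=Y(X(a))$ for $a=0,1$.

A **unit** is a value of $(X_0,Y_0,X_1,Y_1)$, and a **population** is a distribution on units. Treatment acts on $Y$ only through $X$, so
$$X_0=X_1\ \Longrightarrow\ Y_0=Y_1. \tag{1}$$
Every population obeying (1) extends to a distribution of response functions, so this description is equivalent to the one in [1]. The data are $p=(p_0,p_1)$, where $p_a$ is the law of $Y_a$.

Let $\phi^a_{xy}=P(X_a=x,Y_a=y)$. The assumptions of [1] are listed below. Each error assumption applies to both arms.

- **(A0)** Bounded errors: $P(|Y_a-X_a|>r)\le\epsilon$.
- **(A1)** One-sided errors: $Y_a\ge X_a$.
- **(A2)** Symmetric errors: $\phi^a_{xy}=\phi^a_{xy'}$ whenever $y,y'\in S$ and $|x-y|=|x-y'|$.
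- **(A3)** Unimodal errors: $\phi^a_{xy}\ge\phi^a_{xy'}$ whenever $y,y'\in S$ and $|x-y|<|x-y'|$.
- **(A4)** Monotone effect: $X_0\le X_1$.
- **(A5)** Monotone measurement: $Y(x)$ is nondecreasing in $x$.

Assumption (A2) does not constrain an error whose mirror image falls off the scale. Floor and ceiling effects are therefore allowed, and symmetry does not identify the mean.

A **model** is a subset of these assumptions. Data are **compatible** if some population in the model produces them. We write $L(p)$ for the minimum of $E[X_1-X_0]$ over such populations, and $\Delta(p)$ for the total variation distance between $p_0$ and $p_1$.

We call a model **fragile** if it consists of (A0) with $\epsilon=0$ and $r\ge2$, (A2), (A4), and possibly (A3).

### 2.1 A smaller LP for small effects

Fix a model that contains (A4) but not (A5). A cell $c=(x,y)$ is **admissible** if $\phi^a_{xy}>0$ for some population in the model and some $a$. We call $x$ its level. Let $R$ be the largest value of $|x-y|$ over admissible cells. With $e_y$ the point mass at $y$, put
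$$\mu_{(x,y)}=\begin{cases}\tfrac12(e_y+e_{2x-y})&\text{if (A2) is imposed and }2x-y\in S,\\ e_y&\text{otherwise.}\end{cases}$$

A **step** is a pair $(c,c')$ of admissible cells at levels $x$ and $x+1$. Define
$$N(v)=\min\Big\{\sum w_{cc'}:\ w\ge0,\ \sum w_{cc'}(\mu_c-\mu_{c'})=v\Big\},$$
where the sums run over steps and $\min\emptyset=\infty$. The function $N$ is subadditive and positively homogeneous.

**Proposition 1.** *(a) Compatible data satisfy $L(p)\ge N(p_0-p_1)$.*

*(b) Suppose that $(1+2R^2)\,N(p_0-p_1)$ is at most $\min_y p_0(y)$, and is also at most $\epsilon$ if (A0) is imposed with $\epsilon>0$. Then $p$ is compatible and $L(p)=N(p_0-p_1)$.*

The proof is in Appendix A. Call $g:S\to\mathbb R$ a **certificate** if $\langle g,\mu_c-\mu_{c'}\rangle\le1$ for every step. By LP duality,
$$N(v)=\sup\{\langle g,v\rangle:\ g\text{ is a certificate}\}.\tag{2}$$

## 3 Bounds near the hypothesis of no effect

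Let $u$ be a strictly positive distribution on $S$. The data $(u,u)$ show no effect. We define the **magnification** at $u$ by
$$\kappa(u)=\limsup_{p\to(u,u)}\frac{L(p)}{\Delta(p)},$$
where $p$ ranges over compatible data with $p_0\ne p_1$.

### 3.1 The exact rate in fragile models

For $r\ge2$, let $\rho$ be the unique root greater than one of
$$\rho^r+\rho^{-r}=2\rho.\tag{3}$$
It satisfies $2/r^2\le\log\rho\le3/r^2$. For $r=2$ it is the tribonacci constant $1.839\ldots$

Put $j^*=\lfloor(K-1)/2\rfloor$ and $v^*=e_{j^*+1}-e_{j^*}$. If $p_0-p_1$ is a positive multiple of $v^*$, the treated arm looks slightly worse in the middle of the scale.

**Proposition 2.** *In a fragile model with $K\ge3r^2$,*
$$N(v^*)\ge\rho^{K/2}/16\qquad\text{and}\qquad N(p_0-p_1)\le4r^3\rho^{K/2}\Delta(p)\ \text{ for all }p.$$
*Consequently, for every strictly positive $u$, all data sufficiently close to $(u,u)$ are compatible, and*
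$$\rho^{K/2}/16\ \le\ \kappa(u)\ \le\ 4r^3\rho^{K/2}.$$

The proof is in Appendix B. The rate comes from a random walk. Suppose a unit gains one point, is measured exactly under treatment, and has error $\pm r$ under control. Then $Y_0=Y_1-1\pm r$. If $p_1$ is nearly stationary for this walk, reflected at the floor, the two arms look nearly the same. By (3), the stationary law decays like $\rho^{-y}$, so cutting it off in the middle of the scale leaves only a tiny discrepancy. The proof shows that this discrepancy has no much cheaper explanation.

**Corollary 1.** *In the fragile model without (A3), with $K\ge3r^2$, there are compatible data $q$ with $L(q)=1$ and $q_0-q_1=v^*/N(v^*)$. In particular, $\Delta(q)\le16\rho^{-K/2}$.*

*Proof.* Let $w$ attain $N(v^*)$. Draw a step $(c,c')$ with probability $w_{cc'}/N(v^*)$. Let $X_0,X_1$ be its levels, and draw $Y_0\sim\mu_c$ and $Y_1\sim\mu_{c'}$. This population lies in the model and has ATE one. Proposition 1(a) gives $L(q)\ge1$. ∎

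### Application: Errors of at most two points

For $r=2$ and $K\ge12$ we can compute $N(v^*)$ exactly. Let $T_0=T_1=T_2=1$ and $T_i=T_{i-1}+T_{i-2}+T_{i-3}$. We claim that
$$N(v^*)=2T_{j^*}-1.$$

Write $\pi_i=g(i+1)-g(i)+1$. For $2\le x\le K-3$, the certificate inequalities between levels $x$ and $x+1$ all follow from $\pi\ge0$, except for
$$\pi_{x+1}\le\pi_x+\pi_{x-1}+\pi_{x-2},\qquad \pi_{x-1}\le\pi_x+\pi_{x+1}+\pi_{x+2}.\tag{4}$$
The steps $((0,2),(1,0))$, $((0,2),(1,1))$ and $((1,3),(2,2))$ give $\pi_0+\pi_1\le4$, $\pi_1\le2$ and $\pi_2\le2$. By (4), every certificate has $\pi_i\le2T_i$ for $1\le i\le j^*$.

Conversely, the choice $\pi_i=2T_{\min(i,K-1-i)}$ satisfies (4). With $g(0)=0$, the values of $\langle g,\mu_c\rangle$ at levels $0,1,2$ form the sets $\{0,1,2\}$, $\{1,3\}$ and $\{2,4\}$. So the inequalities at the floor hold, and those at the ceiling hold by symmetry. This $g$ is a certificate, and the claim follows from (2).

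On a 0–30 scale, the arms in Corollary 1 therefore differ by $1/4417$. On a 0–100 scale they differ by $1/(2T_{49}-1)<1.3\times10^{-13}$. ∎

### 3.2 All other combinations of assumptions

**Proposition 3.** *Consider any model that is not fragile, with any integer $r\ge0$ and any $\epsilon\ge0$ in (A0). Then $\kappa(u)\le K^2$ for every strictly positive $u$.*

The proof is in Appendix C. Dropping any one of (A0), (A2) and (A4) thus removes the exponential local magnification. So does adding (A1) or (A5).

### 3.3 Sample size

Restrict attention to compatible data with $p_a(y)\ge1/(2K+2)$ for all $a$ and $y$. Let $n^*(\delta)$ be the least number of independent observations per arm with which one can test $p_0=p_1$ against $L(p)\ge\delta$, with both error probabilities at most $1/3$.

**Corollary 2.** *In a fragile model with $K\ge3r^2$ and $0<\delta\le1/(6r^2(K+1))$,*
$$\frac{\rho^K}{2304\,(K+1)\,\delta^2}\ \le\ n^*(\delta)\ \le\ \Big\lceil\frac{576\,r^6(K+1)\,\rho^K}{\delta^2}\Big\rceil.$$

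*Proof.* Let $u$ be uniform and $t=\delta/N(v^*)\le16\delta\rho^{-K/2}\le\delta$. The data $(u,u-tv^*)$ lie in the class and have $L=\delta$, by Proposition 1(b). With $n$ observations per arm, their Kullback–Leibler divergence from $(u,u)$ is at most $n\chi^2(u-tv^*\,\|\,u)=2n(K+1)t^2$. By Pinsker's inequality, a successful test requires this to be at least $2/9$. This gives the lower bound.

For the upper bound, suppose $L(p)\ge\delta$. Then $N(p_0-p_1)\ge\delta$, since otherwise Proposition 1(b) would give $L(p)<\delta$. Hence $\Delta(p)\ge\gamma:=\delta/(4r^3\rho^{K/2})$. The empirical distributions satisfy $E|\Delta(\hat p)-\Delta(p)|\le\sqrt{(K+1)/n}$. By Markov's inequality, rejecting when $\Delta(\hat p)\ge\gamma/2$ succeeds once $n\ge36(K+1)/\gamma^2$. ∎

Data with $p_0=p_1$ are compatible with a zero ATE. The lower bound therefore applies to any valid confidence interval that is meant to exclude zero whenever $L(p)\ge\delta$.

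## 4 Allowing a fraction of large errors

The running example of [1] takes $\epsilon=0.01$. By Proposition 3, a positive $\epsilon$ removes the exponential magnification near no-effect data. We now show that it reappears at data that use up the allowance for large errors.

**Proposition 4.** *Assume exactly (A0), (A2) and (A4), with $r\ge2$, $K\ge3r^2$ and $0\le\epsilon<1/2$. There are compatible data $p',q'$ whose treated arms are equal, whose control arms are within $16\rho^{-K/2}$ in total variation, and for which*
$$L(q')-L(p')\ge\frac{1-2\epsilon}{64r^3}.$$
*Estimating $L$ with error less than half this gap, with probability $2/3$ at all compatible data, requires at least $\rho^{K/2}/48$ observations per arm.*

*Proof.* Steps and certificates here refer to the fragile model of radius $r$. Let $g$ be a certificate with $0\le g\le G$, where $G\ge1$. For a unit, let $c_a=(X_a,Y_a)$, and let $I$ indicate that one of its two errors exceeds $r$. Then
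$$X_1-X_0\ \ge\ \langle g,\mu_{c_0}-\mu_{c_1}\rangle-(G-1)I.\tag{5}$$
If $X_0=X_1$, this follows from (1). If $X_0<X_1$ and $I=1$, the right side is at most one. If $X_0<X_1$ and $I=0$, join $c_0$ to $c_1$ by $X_1-X_0$ steps through cells $(x,x)$. Taking expectations and using (A2) gives
$$L(p)\ge\langle g,p_0-p_1\rangle-2\epsilon(G-1).\tag{6}$$

Given a population in the fragile model with data $p$, scale it by $1-2\epsilon$. Then add the units $(0,K,1,1)$ and $(K-1,K-1,K,0)$, each with mass $\epsilon$. The result satisfies (A0), (A2) and (A4), and has data
$$p_0^\epsilon=(1-2\epsilon)p_0+\epsilon(e_{K-1}+e_K),\qquad p_1^\epsilon=(1-2\epsilon)p_1+\epsilon(e_0+e_1).\tag{7}$$

Take $q$ from Corollary 1, and let $p=(q_1,q_1)$. Then $L(p^\epsilon)\le2\epsilon$. Appendix B constructs a nondecreasing certificate with $g(0)=g(1)=0$, $g(K-1)=g(K)=G$ and $\langle g,v^*\rangle\ge\rho^{K/2}/16\ge1$. By (6) and Proposition 2,
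$$L(q^\epsilon)\ \ge\ 2\epsilon+(1-2\epsilon)\frac{\langle g,v^*\rangle}{N(v^*)}\ \ge\ 2\epsilon+\frac{1-2\epsilon}{64r^3}.$$
Set $p'=p^\epsilon$ and $q'=q^\epsilon$. Their sampling distributions are within $16n\rho^{-K/2}$ in total variation, and a successful estimator requires this distance to be at least $1/3$. ∎

### Application: Two points and one percent

For $r=2$, use the tribonacci certificate in (6). It has $g(1)=1$, $g(K-1)=G-1$ and $\langle g,v^*\rangle=N(v^*)$, so $L(q^\epsilon)\ge1-2\epsilon$. With $\epsilon=0.01$ and $K=100$, moving less than $1.3\times10^{-13}$ of probability by one point takes the sharp lower bound from at most $0.02$ to at least $0.98$. ∎

## 5 Symbolic bounds

Symbolic bounds are usually written as a maximum of linear expressions. Counting those expressions does not settle whether a short closed form exists. For example, $\Delta(p)$ has exponentially many linear pieces, but it is a sum of $K+1$ absolute values.

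We therefore allow arbitrary nesting. A **formula** is a binary tree whose leaves are affine functions of $p$, and whose internal nodes take a minimum, a maximum or a linear combination. All coefficients may be arbitrary real numbers. The **size** of a formula is its number of leaves.

**Proposition 5.** *There are absolute constants $r_0$ and $c>0$ with the following property. Fix $r\ge r_0$, and take either a fragile model or the model of Proposition 4. For all sufficiently large $K$, every formula that equals $L(p)$ at all compatible $p$ has size at least $2^{cK/r}$.*

The proof is in Appendix D. Symmetric errors let the trial encode the decomposition of a weighted graph into triangles. We use this to build a quadratic curve of data along which $L$ touches a parabola at exponentially many isolated points. A short formula cannot do so.

### Application: The instrumental variable model

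Finkelstein et al. also treat an instrumental variable model with a mismeasured outcome. On data with perfect compliance, that LP reduces to the trial LP. Under the same assumptions, Propositions 4 and 5 and the lower bound of Corollary 2 therefore hold in that model too. ∎

## 6 Related work

Sharp causal bounds by linear programming go back to Balke and Pearl [2], and (A4) is Manski's monotone treatment response [3]. Earlier bounds under measurement error include [4, 5, 6]. The model and assumptions studied here are those of [1]. Other work describes causal problems that reduce to LPs [7, 8] and automates bounds in nonlinear problems [9].

The value of an LP with a fixed constraint matrix is Lipschitz over feasible right-hand sides, by Hoffman's theorem [10]. Fang et al. [11] develop inference for linear systems with known coefficients. Voronin [12] shows that uniformly consistent estimation of an LP value is impossible when the matrix itself is estimated, and restores it under a conditioning assumption. Our matrix is known and has small integer entries. We determine how quickly its conditioning deteriorates with the length of the scale, and which assumptions cause this.

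On symbolic bounds, [1] bases its pessimism on Bonet [13]. The closest result we know is by Boushehrian et al. [14]. For instrumental variable models without measurement error, they prove that a sharp bound written as one maximum of linear terms needs exponentially many terms. Proposition 5 rules out arbitrary nesting, and needs only two arms with perfect compliance.

Our proofs borrow several tools. Appendix B uses the classical gambler's ruin martingale. Appendix D uses Yarotsky's sawtooth identity [15], torus gadgets in the style of Holyer [16], and Brent's formula balancing [17]. Its triangle encoding is motivated by the universality of three-way transportation problems [18]. Deducing lower bounds from the number of pieces along a parametric family is an idea found in [19, 20].

## 7 Discussion

The LP of [1] is sharp for every combination of its assumptions, but the combinations differ greatly as statistical procedures. With bounded symmetric errors and a monotone effect, the sharp bound can rest on a feature of the data that no realistic trial would detect. When it is credible, monotone measurement gives a simple safeguard: under (A5), $L(p)\le K\Delta(p)$ for all compatible data (Appendix C).

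Our lower bounds assume exact symmetry. They do not cover models containing (A5), such as the full trial program displayed in the appendix of [1]. Whether that program has a short formula remains open. Our constant $r_0$ is also very large, and we do not know whether Proposition 5 holds for $r=2$.

## Appendix A. Proof of Proposition 1

**(a)** In any population of the model, $p_a=E\,\mu_{(X_a,Y_a)}$. By (1), units with $X_0=X_1$ contribute nothing to $p_0-p_1$. For any other unit, $\mu_{(X_0,Y_0)}-\mu_{(X_1,Y_1)}$ telescopes over $X_1-X_0$ steps through cells $(x,x)$, which are always admissible. This represents $p_0-p_1$ by steps of total weight $E[X_1-X_0]$.

**(b)** Let $w$ attain $N=N(p_0-p_1)$. For each step $(c,c')$, create units of total mass $w_{cc'}$ with the levels of that step, with $Y_0\sim\mu_c$ and $Y_1\sim\mu_{c'}$. These units satisfy (1) and (A4), use only admissible cells, and satisfy (A2) if it is imposed.

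Suppose (A3) is imposed. Let $m_x$ be the mass of these units at level $x$, summed over both arms. For each admissible $(x,y)$, add the unit $(x,y,x,y)$ with mass $m_x(R-|x-y|)$. This preserves symmetry. To check (A3), let $|x-y|<|x-y'|$. If $(x,y')$ is not admissible, it has mass zero. Otherwise $(x,y)$ is also admissible, and it receives at least $m_x$ more added mass than $(x,y')$. So (A3) holds in both arms. The added mass is at most $R^2\sum_xm_x=2R^2N$.

The units created so far have total mass at most $(1+2R^2)N$. Their proxy marginals satisfy $\tilde p_0-\tilde p_1=p_0-p_1$. Hence $p_0-\tilde p_0=p_1-\tilde p_1\ge0$. Fill this remainder with units $(y,y,y,y)$. All assumptions now hold, including (A0) with $\epsilon>0$, by the bound on the total mass. The ATE is $N$. ∎

## Appendix B. Proof of Proposition 2

**The root.** The function $\lambda\mapsto e^{-\lambda}\cosh(r\lambda)$ is strictly convex, has value $1$ and slope $-1$ at zero, and tends to infinity. So $\rho$ exists and is unique. Equation (3) gives $\rho^{r-1}<2$. Thus $z=r\log\rho$ satisfies $z\le2\log2<\sqrt2$ and $\log\rho=\log\cosh z$. Since
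$$z^2/3\le z^2/2-z^4/12\le\log\cosh z\le z^2/2,$$
we obtain $2/r^2\le\log\rho\le3/r^2$. In particular, $K\ge3r^2$ implies $\rho^{K/2}\ge e^3>16$.

**Lemma 1.** *Let $(\pi_i)_{i\in\mathbb Z}$ be positive, with $1/\rho\le\pi_{i+1}/\pi_i\le\rho$. Suppose $\pi_i=1$ for $i\le2r-2$ and for $i\ge K-2r+1$. Then $g(0)=0$ and $g(i+1)-g(i)=\pi_i-1$ define a certificate.*

*Proof.* Regard $g$ as a function on $\mathbb Z$. Put $h(y)=g(y)+y$ and $H_d(x)=\frac12(h(x-d)+h(x+d))$.

If $(x,y)$ is admissible and $2x-y<0$, then $y\le2r-1$, so $g(y)=g(2x-y)$. The same equality holds if $2x-y>K$. Hence $\langle g,\mu_{(x,y)}\rangle=H_{|x-y|}(x)-x$ for every admissible cell. It remains to show that $H_d(x)\le H_{d'}(x+1)$ for $0\le d,d'\le r$.

For $d=d'$ this holds because $h$ is increasing. For $d>d'$,
$$2\big(H_{d'}(x+1)-H_d(x)\big)=\sum_{i=x-d}^{x-d'}\pi_i-\sum_{i=x+1+d'}^{x+d-1}\pi_i.$$
In the first sum $\pi_i\ge\pi_x\rho^{i-x}$, and in the second $\pi_i\le\pi_x\rho^{i-x}$. The difference is therefore at least
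$$\frac{\pi_x}{\rho-1}\Big(\rho(\rho^{d'}+\rho^{-d'})-(\rho^d+\rho^{-d})\Big)\ \ge\ \frac{\pi_x}{\rho-1}\big(2\rho-\rho^r-\rho^{-r}\big)=0.$$
For $d<d'$, apply the same calculation to $y\mapsto-h(-y)$. ∎

**Lower bound.** Apply Lemma 1 with
$$\pi_i=\rho^{\max\{0,\ \min(i,K-1-i)-2r+2\}}.$$
The resulting certificate is nondecreasing, and is constant on the first $2r$ and the last $2r$ points of $S$. Since $j^*\ge K/2-1$ and $\rho^{2r-1}<8$,
$$N(v^*)\ge\langle g,v^*\rangle=\pi_{j^*}-1\ge\rho^{K/2}/8-1\ge\rho^{K/2}/16.$$

**Upper bound.** Let $g$ be any certificate, and put $h(y)=g(y)-g(0)+y$. Steps between cells $(x,x)$ show that $h$ is nondecreasing, so $h\ge0$. The step $((0,2),(1,0))$ gives $g(2)\le g(0)+2$. The step $((1,r+1),(2,2))$ gives $g(r+1)\le g(2)+1$. Hence $h(r+1)\le r+4\le3r$.

For $r+1\le z\le K-r+1$, the step $((z-1,z-1+r),(z,z))$ gives
$$\tfrac12\big(h(z-1-r)+h(z-1+r)\big)\le h(z).\tag{8}$$

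Fix $y$ with $r+1<y\le K-r+2$. Start a random walk $Z$ at $r+1$, with equally likely increments $-1\pm r$. Stop it when it leaves $\{r+1,\dots,y-1\}$. The walk stays in $S$ and stops almost surely. By (8), $h(Z)$ is a supermartingale. By (3), $\rho^Z$ is a martingale.

Let $\alpha$ be the probability that the walk stops at or above $y$. Optional stopping gives
$$\alpha h(y)\le3r,\qquad\rho^{r+1}\le\rho^r+\alpha\rho^{y+r}.$$
Hence $h(y)\le3r\rho^y/(\rho-1)\le\frac32r^3\rho^y$.

Reflecting the scale and exchanging the two cells maps steps to steps. So $y\mapsto-g(K-y)$ is also a certificate, which gives $h(K)-h(K-y)\le\frac32r^3\rho^y$. Use the first bound at $y=\lceil K/2\rceil$ and the second at $y=\lfloor K/2\rfloor$. Since $\rho<2$, their sum gives $h(K)\le4r^3\rho^{K/2}$.

For $y<y'$ we have $-K\le g(y')-g(y)\le h(K)$. Also $K\le r^2e^{K/r^2}\le r^2\rho^{K/2}$. Thus $\max g-\min g\le4r^3\rho^{K/2}$, and (2) gives the upper bound on $N$.

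Proposition 1(b) now shows that all data near $(u,u)$ are compatible and satisfy $L(p)=N(p_0-p_1)$. The bounds on $\kappa(u)$ follow, the lower one by taking $p=(u,u-tv^*)$ with $t\downarrow0$. ∎

## Appendix C. Proof of Proposition 3

Suppose first that (A4) is absent or (A5) is present. In any population of the model, replace $X_a$ by $Y_a$ and take $Y(x)=x$. The result is still in the model, because (A4) and (A5) together imply $Y_0\le Y_1$. Thus $L(p)\le E[Y_1-Y_0]\le K\Delta(p)$.

Now suppose that (A4) is present and (A5) is absent. By Proposition 1(b), it suffices to show that $N(p_0-p_1)\le K^2\Delta(p)$ for compatible $p$. Write
$$p_0-p_1=\sum_{j=0}^{K-1}D_j(e_j-e_{j+1}),\qquad D_j=P(Y_0\le j)-P(Y_1\le j).$$
Here $|D_j|\le\Delta(p)$ and $N(e_j-e_{j+1})\le1$. So it is enough to show that $N(e_{j+1}-e_j)\le K$ whenever $D_j<0$.

If $D_j<0$, some unit $(x_0,y_0,x_1,y_1)$ of positive mass has $y_1\le j<y_0$. By (1) and (A4), it has $x_0<x_1$. It therefore has a nonzero error, so the model does not force $X=Y$. There are four cases.

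*Case 1: (A1) is imposed.* Then $x_0<x_1\le y_1\le j<y_0$. Also $\mu_{(x_0,y_0)}=e_{y_0}$, since under (A2) a mirror image inside $S$ would violate (A1). Going from $(x_0,y_0)$ to $(j,j)$ takes $j-x_0$ steps. Going from $(j+1,j+1)$ to $(y_0,y_0)$ takes $y_0-j-1$ steps. Together these give $e_{j+1}-e_j$ with at most $K$ steps.

*Case 2: neither (A1) nor (A2) is imposed.* All errors of size one are admissible. The single step $((j,j+1),(j+1,j))$ suffices.

*Case 3: (A2) is imposed, (A1) is not, and (A0) is absent or has $\epsilon>0$.* All cells are admissible: mix a small multiple of the uniform array with an error-free one. Going from $(0,j+1)$ to $(K,j)$ gives $e_{j+1}-e_j$ in $K$ steps.

*Case 4: (A2) is imposed, (A1) is not, and (A0) has $\epsilon=0$.* The model is not fragile, so $r=1$. Here we bound $N(p_0-p_1)$ directly. Let $f(0)=0$, $f(K)=3K-4$, and $f(y)=3y-2$ otherwise. The values of $\langle f,\mu_c\rangle$ are:

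| Level | $0$ | $1$ | $2\le x\le K-2$ | $K-1$ | $K$ |
|---|---|---|---|---|---|
| Values | $0,\,1$ | $1,\,2$ | $3x-2$ | $3K-6,\,3K-5$ | $3K-5,\,3K-4$ |

Every step increases this value by at least one, except $((0,1),(1,1))$ and $((K-1,K-1),(K,K-1))$. These two have $\mu_c=\mu_{c'}$ and can be discarded. A representation of $p_0-p_1$ by steps exists by Proposition 1(a). After discarding, its weight is at most $\langle f,p_1-p_0\rangle\le3K\Delta(p)\le K^2\Delta(p)$. ∎

## Appendix D. Proof of Proposition 5

Throughout, "quadratic" means a polynomial in $s$ of degree at most two.

### D.1 A system solvable only at dyadic points

For $s\in[0,1]$, consider variables $z_0,\dots,z_m,t_0,\dots,t_m\in[0,1]$ subject to
$$z_0=s,\qquad t_0\ge s(1-s),\qquad t_m\le0,$$
$$z_i\le2z_{i-1},\qquad z_i\le2-2z_{i-1},\qquad4t_{i-1}\le z_i+t_i\qquad(1\le i\le m).\tag{9}$$

**Lemma 2.** *This system is solvable if and only if $2^ms$ is an integer.*

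*Proof.* Let $f(z)=z(1-z)$ and $\tau(z)=\min(2z,2-2z)$. Then $4f(z)=\tau(z)+f(\tau(z))$, and $z+f(z)$ is strictly increasing on $[0,1]$. So a solution has $z_i+f(z_i)\le4f(z_{i-1})$, with equality only if $z_i=\tau(z_{i-1})$. Telescoping gives
$$f(s)\le t_0\le\sum_{i=1}^m4^{-i}z_i\le f(s)-4^{-m}f(z_m).$$
Hence $z_m=\tau^m(s)\in\{0,1\}$, which holds exactly when $2^ms$ is an integer. For such $s$, take $z_i=\tau^i(s)$ and $t_i=f(z_i)$. ∎

Call a variable, or one minus a variable, a *literal*. Write $z_0=s$ as two inequalities. Each constraint then says that a sum of literals, possibly repeated, is at most a quadratic $b(s)$ that is nonnegative on $[0,1]$. For example, the last constraint becomes $4t_{i-1}+(1-z_i)+(1-t_i)\le2$. Counting repetitions, each variable occurs at most seven times.

### D.2 From the system to triangles

For each variable, take a copy of the triangular grid on $\mathbb Z_{90}^2$, with edge directions $(1,0)$, $(0,1)$ and $(1,1)$. The sum of the coordinates modulo three divides the vertices into three independent classes, which we number $1,2,3$. Shade the triangles black and white so that each edge lies in one of each.

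For each occurrence of a variable $z$, choose a triangle in its grid, called a *port*. Choose it white for the literal $z$ and black for the literal $1-z$. Keep the ports of a grid at mutual distance at least four.

For each constraint, identify all its ports into one triangle, matching vertex classes. Give the three edges of this triangle weight $b(s)$. Give every other edge weight one. A grid path of length at most three cannot join different ports, so the gluing creates no new triangles.

A *decomposition* assigns nonnegative weights to triangles so that the triangles on each edge add up to the weight of that edge.

The non-port triangles of a grid are connected through shared edges, and each such edge has weight one and lies in exactly two triangles. So in a decomposition the black ones have a common weight $z\in[0,1]$, and the white ones have weight $1-z$. On a port edge, the condition says that the literals of the constraint, plus the weight of the port, add up to $b(s)$. Therefore **a decomposition exists if and only if (9) is solvable**.

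The graph has $O(m)$ vertices. Grids are glued only when the indices of their variables differ by at most one. We can thus number the vertices $1,2,\dots$ so that adjacent vertices differ by at most an absolute integer constant $\beta$.

### D.3 From triangles to midpoints

Let $M=10\beta$ and $W=10^M$. For each vertex $i$, put $\theta_i=10^{\,i\bmod M}$ and $a_i=Wi+\theta_i$. For vertices $i,j,k$ in classes $1,2,3$ respectively, assign points to edges by
$$P_{ij}=a_i+\theta_j,\qquad P_{jk}=a_k-\theta_j,\qquad Q_{ik}=(a_i+a_k)/2.$$
In a triangle, $Q_{ik}$ is the midpoint of $P_{ij}$ and $P_{jk}$, and is within $\beta W$ of both.

**Lemma 3.** *Suppose two $P$-points and two $Q$-points satisfy $P+P'=Q+Q'$, and all four lie within $2\beta W$ of the common midpoint. Then $Q=Q'$, and $P,P',Q$ belong to the three edges of a triangle. Also, distinct edges have distinct $P$-points and distinct $Q$-points.*

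*Proof.* The point of an edge is within $2\beta W$ of $Wi$ for each endpoint $i$. So all vertices involved differ by at most $8\beta<M$, and distinct ones have distinct powers of ten $\theta_i$.

Reduce $2P+2P'-2Q-2Q'=0$ modulo $W$. This gives $\sum_ic_i\theta_i\equiv0$ with integers $|c_i|\le4$. The sum has absolute value less than $W$, so it is zero. Hence every $c_i$ is zero.

The class 2 coefficients force $\{P,P'\}=\{P_{ij},P_{jk}\}$ with a common vertex $j$. The coefficients of classes 1 and 3 then force both $Q$ and $Q'$ to come from the edge $ik$. The same argument applied to $P-P'=0$ or $2Q-2Q'=0$ proves the last claim. ∎

### D.4 From midpoints to trial data

Set $r_0=4\beta W$ and $\ell=4\lfloor r/r_0\rfloor$, so that $\beta W\le r/\ell\le2\beta W$. Let $K_0$ be the least even integer that is at least $K/3$.

Place each $P$-point at $K_0+\ell P$, and call the resulting set $S_0$. Place each $Q$-point at $K_0+\ell Q+1$, and call this set $S_1$. The two sets are disjoint by parity. Both lie in $[K/3,2K/3]$ if $m=\lfloor c'K/r\rfloor$, where $c'>0$ is a small absolute constant and $K$ is large.

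Let $\nu_0(s)$ put on each point of $S_0$ the weight of its edge. Let $\nu_1(s)$ put on each point of $S_1$ twice the weight of its edge. Every grid and every port has equally many edges between each pair of classes. So the two measures have the same total mass $\Gamma(s)$. With $u$ uniform, define
$$p_a(s)=(1-\eta\Gamma(s))\,u+\eta\,\nu_a(s).$$

By Proposition 2, we can fix $\eta>0$ so small that Proposition 1(b) applies in the fragile model for all $s\in[0,1]$. Define $p^\epsilon(s)$ by (7), with $\epsilon=0$ if the model under study is fragile. These data are compatible, and their entries are quadratics.

Let $\bar g$ be the certificate of Lemma 1 with $\pi_i=\rho$ for $2r-1\le i\le K-2r$. Put
$$G=\bar g(K),\qquad g=\bar g+\tfrac\rho2\big(\mathbf 1_{S_0}-\mathbf 1_{S_1}\big).$$
For large $K$, we have $G\ge1$ and $0\le g\le G$, with $0<g<G$ on $S_0\cup S_1$.

Say that a cell $c$ is *active* if $\mu_c$ charges $S_0\cup S_1$. A step with an active cell lies in the range where $\bar g$ has slope $\rho-1$. For such a step,
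$$\langle g,\mu_c-\mu_{c'}\rangle\le-(\rho-1)+\rho=1,\tag{10}$$
with equality if and only if $\mu_c$ is supported on $S_0$ and $\mu_{c'}$ on $S_1$. On all other steps, $g$ and $\bar g$ give the same value. So $g$ is a certificate, and (6) gives
$$L(p^\epsilon(s))\ \ge\ \Lambda(s):=2\epsilon+(1-2\epsilon)\,\eta\,\langle g,\nu_0(s)-\nu_1(s)\rangle.$$
The function $\Lambda$ is a quadratic.

**Lemma 4.** *$L(p^\epsilon(s))=\Lambda(s)$ if and only if $2^ms$ is an integer.*

*Proof.* By Lemma 2 and Section D.2, we must show that equality holds exactly when a decomposition exists.

Suppose one exists. For a triangle $ijk$ of weight $\omega$, let $x=K_0+\ell Q_{ik}$. Give weight $2\eta\omega$ to the step $\big((x,K_0+\ell P_{ij}),(x+1,x+1)\big)$. These steps represent $\eta(\nu_0-\nu_1)$ and are all tight in (10). Their total weight is therefore $\eta\langle g,\nu_0-\nu_1\rangle$. Proposition 1(b) and the mixture (7) give a population with ATE $\Lambda(s)$.

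Conversely, suppose a population attains $\Lambda(s)$. Then every unit of positive mass is tight in (5). Consider such a unit with $X_0<X_1$ and an active cell. Since $0<g<G$ on $S_0\cup S_1$, we have $\langle g,\mu_{c_0}-\mu_{c_1}\rangle<G$. Tightness thus forces $I=0$, and every step joining $c_0$ to $c_1$ is tight.

The step containing the active cell goes from a cell supported on $S_0$ to one supported on $S_1$, by (10). An adjacent step would also have an active cell and would do the same. The shared cell would then be supported on both sets, which is impossible. So the unit consists of a single step. Its cells give points with $P+P'=Q+Q'$, all within $r/\ell\le2\beta W$ of their midpoint. By Lemma 3, they come from a triangle.

Now restrict the identity $p_0^\epsilon-p_1^\epsilon=E[\mu_{c_0}-\mu_{c_1}]$ to $S_0\cup S_1$. Only the units just considered contribute. Dividing their masses by $2\eta(1-2\epsilon)$ gives a decomposition. ∎

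### D.5 Short formulas have few pieces

**Lemma 5.** *A formula of size $\sigma$ whose leaves are quadratics is piecewise quadratic on $[0,1]$, with at most $\sigma^9$ pieces.*

*Proof.* We use induction on $\sigma$, the case $\sigma=1$ being clear. A scalar multiple of a formula is a formula of the same size, so we may assume that the coefficients at internal nodes are nonzero.

By descending into larger subtrees, find a subformula $F_0$ whose size is between $\sigma/3$ and $2\sigma/3$. The whole formula can be written as
$$\operatorname{median}(F_1,\ \lambda F_0+F_2,\ F_3),$$
where each of $F_1,F_2,F_3$ is a constant, possibly infinite, or a formula of size at most $2\sigma/3$.

To see this, start from $\operatorname{median}(-\infty,F_0,+\infty)$ and move up to the root. A linear combination with a sibling subformula is applied to all three arguments. A minimum or maximum with a sibling is applied to the two outer arguments only. Each sibling is used at most once in each of $F_1,F_2,F_3$.

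By induction, the four functions $F_0,\dots,F_3$ have a common refinement with at most $4(2\sigma/3)^9$ pieces. On each piece, the median of three quadratics has at most seven pieces. Finally, $28(2/3)^9<1$. ∎

Suppose a formula of size $\sigma$ computes $L$. By Lemma 5, the continuous function $L(p^\epsilon(s))-\Lambda(s)$ has at most $\sigma^9$ quadratic pieces. By Lemma 4 it has exactly $2^m+1$ zeros, so no piece vanishes identically. Each piece therefore contains at most two zeros, and $2\sigma^9\ge2^m+1$. Since $m=\lfloor c'K/r\rfloor$, Proposition 5 follows. ∎
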